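# Sharp Last-Iterate Error Floors of Entropy-Regularized Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2026) bounds the unregularized suboptimality of single-loop, entropy-regularized Natural Actor-Critic by a vanishing term plus an error floor. The floor depends on the mean-square critic error $\epsilon$ and the action gap $\Delta$. We determine its worst-case order at every temperature $\tau$, up to a factor of two in the exponent of the entropy bias. Under the trajectory-wise concentrability assumed in that paper, both the average-iterate and last-iterate floors improve to $\epsilon/\Delta$. Under the standard static coverage assumption, the last iterate can be much worse. We construct an MDP on which the algorithm suffers recurrent bursts of height $\min\{\epsilon/\sqrt{\Delta\tau},\,\epsilon/\Delta^2\}$, and we prove a matching upper bound. The optimally tuned last-iterate floor is therefore of order $(\epsilon/\Delta)\min\{\sqrt{\log(e\Delta^2/\epsilon)},\,1/\Delta\}$. Without an action gap, the floor is of order $\tau+\min\{1,\epsilon^{3/4}\tau^{-1/2}\}$. Thus unregularized Q-NPG can lose a constant amount of value infinitely often, however small $\epsilon$ is, while the temperature $\sqrt\epsilon$ guarantees a floor of order $\sqrt\epsilon$.

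## 1 Introduction

**Motivation.** With function approximation, guarantees for Natural Policy Gradient (NPG) and Natural Actor-Critic (NAC) contain a term that does not vanish with more samples. For Q-NPG with mean-square approximation error $\epsilon$, Agarwal et al. (2021) obtain an average-iterate floor of order $\sqrt\epsilon$, assuming that the restart distribution covers the states of an optimal policy.

Tan (2026) adds entropy regularization and an action gap $\Delta$. That paper obtains a floor of order $\epsilon\log(1/\epsilon)$ for the average iterate and $\sqrt\epsilon\log(1/\epsilon)$ for the last iterate. Its analysis has two distinctive features. First, the temperature is never lowered below a level of order $\Delta/\log(1/\epsilon)$, because the bounds contain factors of $1/\tau$. Second, the ratio of the optimal policy to every training policy is assumed bounded. Its Appendix D.1 notes that this is more restrictive than the mismatch bounds needed by Agarwal et al. These features raise the following question:

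> *How far can these floors be lowered, and is the lower limit on the temperature needed by the algorithm or only by its analysis?*

**Construction: Recurrent Bursts.** We show that under static coverage the limit is needed by the algorithm. A small critic error can make the actor commit to a slightly suboptimal action, with log-odds of order $\Delta/\tau$. That action leads to states which the optimal policy never visits, so the critic sees only the actions played there. These states can then switch to a bad action one after another, keeping the mean-square error small throughout. By the time the actor reverses its commitment, the loss is large. A rotating component of the same MDP repeats this sequence forever.

*Table 1: Error floors for the unregularized objective, with $L=\log(e\Delta^2/\epsilon)$. Rows with a gap assume $\Delta\ge\sqrt\epsilon$. The constant $\kappa$ is the smallest eigenvalue of the feature moment matrix.*

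| Reference | Coverage | Temperature | Average iterate | Last iterate |
|---|---|---|---|---|
| Agarwal et al. (2021) | static, no gap | $0$ | $O(\sqrt\epsilon)$ | not bounded |
| Tan (2026), Thms. 10.1–10.2 | trajectory-wise, gap | $\asymp\Delta/\log\frac1\epsilon$ | $O(\frac{\epsilon}{\Delta^2}\log\frac1\epsilon)$ | $O(\frac{\sqrt\epsilon}{\kappa\Delta^2}\log\frac1\epsilon)$ |
| Theorem 4.2 | trajectory-wise, gap | $(0,\frac{\Delta}{2L}]$ | $\Theta(\epsilon/\Delta)$ | $\Theta(\epsilon/\Delta)$ |
| Theorem 5.1 | static, gap | $0$ | $\Theta(\epsilon/\Delta)$ | $\Theta(\epsilon/\Delta^2)$ |
| Corollary 5.1 | static, gap | best | $\Theta(\epsilon/\Delta)$ | $\Theta(\frac\epsilon\Delta\min\{\sqrt L,\frac1\Delta\})$ |
| Corollary 5.2 | static, no gap | $[0,\sqrt\epsilon]$ | $\Theta(\sqrt\epsilon)$ | $\Theta(\min\{1,\epsilon^{3/4}\tau^{-1/2}\})$ |

**Analysis and Results.**

- *Lower Bound (Part I):* The bursts occur for the stochastic single-loop algorithm with fixed linear features. They occur at deterministic times, so they are visible in the expected last-iterate gap.
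- *Matching Upper Bound (Part II):* The regularized value can fall only at rate $\epsilon$, while regularization limits the total loss over any time window. These two constraints determine the height of a burst.
- *Optimal Temperature:* On a single MDP, no temperature beats the square-root-logarithmic floor. Without a gap, the optimal temperature has order exactly $\sqrt\epsilon$.

**Related Works.** Last-iterate guarantees are known under other hypotheses. Cen et al. (2022) assume a supremum-norm bound on the critic error. Yuan et al. (2023) use geometrically increasing step sizes, a state mismatch coefficient, and further concentrability conditions along the trajectory. Cayci et al. (2024) study the regularized objective. None of these results gives a lower bound in terms of the temperature.

Policy oscillation under function approximation is classical (Gordon, 2000; Wagner, 2011), and Zhang et al. (2023) bound the region in which linear SARSA chatters. Our concern is the sharp size of the resulting loss. The closest analogue we know is bursting in adaptive control (Anderson, 1985; Tsakalis, 1997), where a standard remedy is leakage (Ioannou and Kokotović, 1984). The term $-\tau\omega$ in the actor update is a leakage term.

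The upper bounds start from the mirror-descent inequality used by Agarwal et al. (2021) and Tan (2026). The use of action gaps to improve error propagation goes back to Farahmand (2011). Exponentially small entropy bias is due to Müller and Cayci (2024). Viewing NPG as an average of past critics is also standard (Vieillard et al., 2020; Nanda and Chen, 2026).

**Notation.** Constants $c>0$ are universal. Constants $K$ depend only on the discount factor, the number of actions, and the coverage constant $C$. Both may change between lines. Terms $o(1)$ vanish as the iteration count grows and may depend on everything else. We write $\varsigma(y)=1/(1+e^{-y})$, and set $1/0=\infty$ and $e^{-\infty}=0$.

## 2 Problem Formulation

### 2.1 Setup

Consider a discounted MDP with a general state space, a finite action set $\mathcal A$, rewards in $[0,1]$, discount $\gamma$, and initial distribution $\mu$. Let $d^\pi$ be the normalized discounted state distribution. For $\tau\in[0,1]$, let $V^\pi_\tau$ be the value when $\tau$ times the policy entropy $H$ is added to each reward. Put $Q^\pi_\tau=r+\gamma\mathcal PV^\pi_\tau$ and $J_\tau(\pi)=\mathbb E_\mu V^\pi_\tau$.

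Fix a deterministic optimal policy $\pi^*$ for $\tau=0$, with actions $a^*(s)$, values $V^*,Q^*,J^*$, and state distribution $d^*$. The regularized optimum and its state distribution are $\pi^*_\tau$ and $d^*_\tau$. Performance is measured by
$$G(\pi)=J^*-J_0(\pi).$$

Policies are log-linear: $\pi_\omega(a|s)\propto\exp(\omega^\top\phi(s,a))$. The critic is trained under $\rho_\omega$, the normalized discounted state-action distribution obtained by drawing the first pair from a restart distribution $\nu$ and then following $\pi_\omega$. The ideal critic is
$$\theta^*(\omega)=\arg\min_\theta\ \mathbb E_{\rho_\omega}\big[(\theta^\top\phi-Q^{\pi_\omega}_\tau)^2\big].$$

### 2.2 Natural Actor-Critic Algorithm

From a deterministic $\omega_0$, and with deterministic step sizes $\eta_t\in(0,1]$ satisfying $\sum_t\eta_t=\infty$, the actor follows
$$\omega_{t+1}=\omega_t+\eta_t(\theta_{t+1}-\tau\omega_t),\qquad \theta_{t+1}=\theta^*(\omega_t)+e_t.\tag{1}$$
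The case $\tau=0$ is Q-NPG. Write $\pi_t=\pi_{\omega_t}$ and $G_t=G(\pi_t)$. We call a run *consistent* if $\eta_t\to0$, the critics lie in a fixed ball of radius $R$, and $\mathbb E\|e_t\|^2\to0$. Its two floors are
$$\text{Last}=\limsup_{T\to\infty}\mathbb EG_T,\qquad \text{Avg}=\limsup_{T\to\infty}\frac{\sum_{t<T}\eta_t\,\mathbb EG_t}{\sum_{t<T}\eta_t}.$$

The *single-loop algorithm* of Tan (2026) draws $(s_t,a_t)\sim\rho_{\omega_t}$ and an unbiased estimate $\hat Q_t$ of $Q^{\pi_t}_\tau(s_t,a_t)$ with bounded conditional second moment. It then sets
$$\theta_{t+1}=\mathrm{Proj}_R\big[\theta_t-\alpha_t(\theta_t^\top\phi(s_t,a_t)-\hat Q_t)\,\phi(s_t,a_t)\big].$$
The radius $R$ bounds the ideal critics, and the schedules are $\eta_t=c_\eta/(t+t_0)$ and $\alpha_{t+1}=c_\alpha/(t+t_0)^{2/3}$.

### 2.3 Structural Assumptions

Fix $\epsilon\in(0,1]$ and $\Delta\in[0,1]$. Conditions involving $\omega_t$ hold almost surely for all $t$.

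**Assumption 1 (Features).** $\|\phi\|\le B_\phi$ and $\mathbb E_{\rho_{\omega_t}}[\phi\phi^\top]\succeq\kappa I$ for some $\kappa>0$.

**Assumption 2 (Approximation Error).** $\mathbb E_{\rho_{\omega_t}}[(\theta^*(\omega_t)^\top\phi-Q^{\pi_t}_\tau)^2]\le\epsilon$.

**Assumption 3 (Action Gap).** $V^*(s)-Q^*(s,a)\ge\Delta$ for all $s$ and all $a\ne a^*(s)$.

The constants $B_\phi$ and $\kappa$ enter none of our floors, so we leave them unrestricted. Taking $\Delta=0$ removes Assumption 3. We use one of two coverage conditions. The first is that of Agarwal et al. (2021), and the second is Assumption 9 of Tan (2026).

**Assumption 4 (Static Coverage).** $d^*(\mathrm ds)\le C\,\nu(\mathrm ds,a)$ for every action $a$.

**Assumption 5 (Trajectory-Wise Concentrability).** $\tau>0$, training is on-policy, meaning $\rho_\omega=d^{\pi_\omega}\times\pi_\omega$, and $d^*_\tau\times\pi^*_\tau\le C\,d^{\pi_t}\times\pi_t$.

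All results are expressed through the effective gap $\delta=\max\{\Delta,\sqrt\epsilon\}$ and the two functions
$$\mathrm{Peak}(\tau)=\min\Big\{\frac{\epsilon}{\sqrt{\delta\tau}},\ \frac{\epsilon}{\delta^2}\Big\},\qquad \mathrm{Bias}(\tau)=(\delta+\tau)e^{-\delta/\tau}.$$

We quote two regularity facts for bounded features from Tan (2026, Lemmas 5.2 and 2.3, and Appendix B.1). Their proofs do not use $\tau>0$.

- **(F1)** The map $\omega\mapsto J_\tau(\pi_\omega)$ has a globally Lipschitz gradient.
- **(F2)** The map $\theta^*$ is Lipschitz on $\{\omega:\mathbb E_{\rho_\omega}[\phi\phi^\top]\succeq\kappa I\}$.

**Lemma 2.1 (Single-Loop Tracking).** *Under Assumption 1, fix $c_\eta,c_\alpha>0$. For all large $t_0$ the single-loop algorithm is consistent, and $\mathbb E\sum_t\eta_t(\eta_t+\|e_t\|)=O(t_0^{-1/3})$ as $t_0\to\infty$.*

# Part I: Lower Bounds

## 3 Recurrent Bursts

Throughout this part, $\gamma=1/2$ and $\mathcal A=\{0,1\}$. We begin with the losses that need no oscillation.

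**Lemma 3.1 (Static Losses).** *There is a two-state instance satisfying Assumptions 1–4 with $C=2$ on which every consistent run has*
$$\liminf_t\mathbb EG_t\ge\frac{\epsilon}{2\delta}+\frac{\mathrm{Bias}(\tau)}8.$$
*For $\tau>0$, the same bound holds under on-policy training. In that case the run with $\omega_0=0$ and $e_t\equiv0$ satisfies Assumptions 1–3 and 5 with $C=2$.*

### 3.1 The Instance

Let $n_0$ be a sufficiently large universal integer, and let $n$ be an integer with $n_0\le n\le\delta^{-2}$. In particular, $\delta\le n_0^{-1/2}$ is small. Set
$$p=\delta\sqrt n,\quad m=\frac{\epsilon}{10^5\delta^2},\quad \epsilon'=\frac{\epsilon}{100},\quad \Omega=\delta^{1/4},\quad \lambda=\sqrt{\delta/n},\quad \ell_j=\Big(1+\frac jn\Big)\delta.$$

The features have a two-dimensional block $z$, identified with $\mathbb C$, and scalar coordinates $x,v,o,g,w$ with unit vectors $\mathbf e_x,\dots,\mathbf e_w$. Write $\hat a=2a-1$. In the tables below, $1\le j\le n$, $\sigma=\pm1$, and $\psi$ ranges over the circle. Each listed $\nu$-mass is spread uniformly over the actions and over the index $\psi$ or $\sigma$.

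| Main state | $\nu$-mass | Reward | Next state | Feature |
|---|---|---|---|---|
| root $s_0$ | $2m$ | $1-a\delta$ | $\bot$ if $a=0$; uniform $c_j$ if $a=1$ | $a\mathbf e_g$ |
| decoy $s_0'$ | $2m$ | $1-100\delta+99a\delta$ | as for $s_0$ | $a\mathbf e_g$ |
| context $c_j$ | $0$ | $1-ap$ | $\bot$ | $a(\mathbf e_v-\ell_j\mathbf e_o)$ |
| $s_1$ | $1/4$ | $1-\delta+a\delta$ | $\bot$ | $a\mathbf e_w$ |
| $\bot$ | remainder | $a$ | $\bot$ | $a\mathbf e_o$ |

Each main state also has its own indicator feature, so the total dimension is $n+11$.

| Auxiliary state | $\nu$-mass | Reward | Next state | Feature |
|---|---|---|---|---|
| $\mathsf P_\psi$ | $\epsilon'$ | $a$ | $\mathsf D_\psi$ | $i\Omega e^{i\psi}$ in block $z$ |
| $\mathsf P'_\psi$ | $\epsilon'$ | $a$ | $\mathsf D_\psi$ | $\sin\psi\ \mathbf e_x$ |
| $\mathsf D_\psi$ | $0$ | $a$ | $\dagger$ | $\hat ae^{i\psi}$ in block $z$ |
| $\mathsf R_\sigma$ | $\epsilon'$ | $a/2+(1+\sigma)/4$ | $\mathsf S_\sigma$ | $\sigma\mathbf e_v/(2p)$ |
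| $\mathsf S_\sigma$ | $0$ | $a$ | $\dagger$ | $\sigma\hat a\lambda\,\mathbf e_x$ |
| $\dagger$ | $0$ | $a$ | $\dagger$ | $0$ |

The initial distribution is $\mu(s_0)=m$, $\mu(s_1)=1-m$. We call this instance $\mathcal M_n$. It does not depend on $\tau$.

The block $z$ will rotate at a constant angular speed. The coordinate $x$ copies it, and the sign of $x$ switches the target of $v$ between $0$ and $p$. The decoy makes the root prefer action $1$ while the contexts play well. As $v$ rises through the thresholds $\ell_j$, the contexts switch to their bad action faster than the root can react.

**Lemma 3.2 (Validity of the Instance).** *For every $\tau\in[0,1]$, the instance $\mathcal M_n$ satisfies Assumptions 3 and 4 with $C=4$, and Assumptions 1 and 2 uniformly over all $\omega$. Moreover, every policy satisfies*
$$G(\pi)\ge\frac{mp}{2}\,\pi(1|s_0)\,\frac1n\sum_j\pi(1|c_j)+(1-m)\,\delta\,\pi(0|s_1).\tag{2}$$

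### 3.2 The Ideal Critic

With $\psi$ uniform on the circle, define
$$\mathcal I(y)=\mathbb E[\cos\psi\,\tanh(y\cos\psi)],\qquad \Gamma=\varsigma(2\lambda\omega_x),\qquad \chi=\frac1{250}\sum_j\varsigma'(\omega_v-\ell_j\omega_o).$$
Here $\Gamma$ is the switch, and $\chi$ measures how many contexts are undecided.

**Lemma 3.3 (Ideal Critic of $\mathcal M_n$).** *For each $\tau\in[0,1]$ there are constants $k\in[1,4]$, $\varpi\in[\Omega/8,\Omega/4]$, and $\zeta\in\mathbb C$ with $1/32\le|\zeta|\le1/2$, such that for all $\omega$:*

- *(a) $\theta^*_z=k(1+i\varpi)\,\mathcal I(|\omega_z|)\,\omega_z/|\omega_z|$, read as $0$ when $\omega_z=0$;*
- *(b) $|\theta^*_x-\mathrm{Im}(\zeta\theta^*_z)|\le2\lambda$;*
- *(c) $|\theta^*_o-1|\le4\delta$ and $\theta^*_w=\delta$;*
- *(d) $p(\Gamma-\chi)/(1+\chi)\le\theta^*_v\le p\Gamma$;*
- *(e) if $\tau\le\delta$, then $48\delta-p\max_j\pi_\omega(1|c_j)\le\theta^*_g\le2$.*

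### 3.3 Last-Iterate Lower Bound

For $\tau\le1/8$, define $\beta_0=8$ and
$$\beta_{t+1}=(1-\tau\eta_t)\beta_t+\eta_t,\qquad h_t=\frac{\eta_t}{\beta_{t+1}},\qquad \mathcal N=\sum_th_t(h_t+\|e_t\|).$$
The quantity $\mathcal N$ is the total discretization and critic perturbation of the run.

**Theorem 3.1 (Recurrent Bursts).** *Run (1) on $\mathcal M_n$ with $0\le\tau\le\delta/n$, from any $\omega_0$ whose $z$-block is nonzero. There is a constant $N_0>0$, independent of the step sizes and critic errors, and there are deterministic times $T_l\to\infty$, such that on the event $\{\mathcal N\le N_0\}$,*
$$G_{T_l}\ \ge\ \frac{mp}{8}=\frac{\epsilon\sqrt n}{8\cdot10^5\,\delta}\qquad\text{for all sufficiently large } l.$$
*Consequently, $\mathrm{Last}\ge c\,\epsilon\sqrt n/\delta$ for both of the following:*

1. *The single-loop algorithm with any $c_\eta,c_\alpha>0$ and all sufficiently large $t_0$. The probability of the event tends to one as $t_0\to\infty$.*
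2. *Q-NPG with exact regression and any sufficiently small constant step size.*

# Part II: Upper Bounds

## 4 Drift Inequalities and Error Floors

The discount factor and action set are now arbitrary. Put
$$M=\frac\epsilon\delta+\tau e^{-\delta/(2\tau)},\qquad F_t=J^*-J_\tau(\pi_t).$$
Let $(\bar\pi,\bar d)=(\pi^*,d^*)$ under Assumption 4, and $(\bar\pi,\bar d)=(\pi^*_\tau,d^*_\tau)$ under Assumption 5. Define $D_t(s)=D_{KL}(\bar\pi(\cdot|s)\,\|\,\pi_t(\cdot|s))$ and $D_t=\mathbb E_{\bar d}D_t(s)$.

**Lemma 4.1 (Translation by Doubling the Temperature).** *Under Assumption 3, $F_t\le G_t\le2F_t+KM$.*

The next lemma limits both the accumulated loss and the speed at which the loss can grow.

**Lemma 4.2 (Drift Inequalities).** *Under Assumptions 1–3 and either Assumption 4 or 5, every consistent run satisfies*
$$\mathbb ED_{t+1}\le\mathbb ED_t-\eta_t\Big(\tfrac{1-\gamma}{4}\mathbb EG_t+\tau\,\mathbb ED_t-KM-o(1)\Big),\tag{3}$$
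$$\mathbb EF_{t+1}\le\mathbb EF_t+\eta_t\big(K\epsilon+o(1)\big).\tag{4}$$
*Under Assumption 5, in addition, $\delta D_t\le K(G_t+M)$.*

**Lemma 4.3 (Peak Bound).** *In the setting of Lemma 4.2, suppose that (3) holds with $\frac{1-\gamma}{4}$ replaced by $\frac{1-\gamma}{8}$ and with $\tau\,\mathbb ED_t$ replaced by $\varrho\,\mathbb ED_t$, for some $\varrho>0$. Then $\mathrm{Last}\le K\big(M+\sqrt{M\epsilon/\varrho}\,\big)$.*

**Theorem 4.1 (Floors under Static Coverage).** *Under Assumptions 1–4, every consistent run with $\tau\in[0,1]$ satisfies*
$$\mathrm{Avg}\le K\big(\epsilon/\delta+\mathrm{Bias}(2\tau)\big),\qquad \mathrm{Last}\le K\big(\mathrm{Peak}(\tau)+\mathrm{Bias}(2\tau)\big).$$

**Theorem 4.2 (Floors under Trajectory-Wise Concentrability).** *Under Assumptions 1–3 and 5, every consistent run satisfies*
$$\max\{\mathrm{Avg},\mathrm{Last}\}\le K\big(\epsilon/\delta+\mathrm{Bias}(2\tau)\big).$$

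For the schedule $\eta_t=c_\eta/(t+t_0)$ with $c_\eta\ge1/\tau$, both average-iterate bounds also hold for the uniform average used by Tan (2026).

**Remark 4.1 (Role of Assumption 5).** Theorem 4.2 improves both floors in Theorems 10.1 and 10.2 of Tan (2026) to $\epsilon/\Delta$. Lemma 3.1 shows that this order is optimal under Assumptions 1–3 and 5. No lower limit on the temperature is needed, because Assumption 5 directly rules out the deep commitment to a wrong action that sustains a burst.

## 5 Sharp Floors and Temperature Tuning

Let $\mathcal F_{\rm avg}(\tau)$ and $\mathcal F_{\rm last}(\tau)$ be the suprema of the two floors over all instances and consistent runs satisfying Assumptions 1–4 with $\gamma=1/2$, two actions, and $C=4$.

**Theorem 5.1 (Worst-Case Floors).** *For all $\epsilon\in(0,1]$, $\Delta\in[0,1]$, and $\tau\in[0,1]$, with universal constants,*
$$c\big(\epsilon/\delta+\mathrm{Bias}(\tau)\big)\le\mathcal F_{\rm avg}(\tau)\le K\big(\epsilon/\delta+\mathrm{Bias}(2\tau)\big),$$
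$$c\big(\mathrm{Peak}(\tau)+\mathrm{Bias}(\tau)\big)\le\mathcal F_{\rm last}(\tau)\le K\big(\mathrm{Peak}(\tau)+\mathrm{Bias}(2\tau)\big).$$
*The lower bounds are attained by the single-loop algorithm.*

Cooling therefore trades entropy bias against burst height. Write $L=\log(e\delta^2/\epsilon)\ge1$.

**Corollary 5.1 (Optimal Tuning).** *We have*
$$\inf_{\tau\in[0,1]}\mathcal F_{\rm last}(\tau)\ \asymp\ \frac\epsilon\delta\min\Big\{\sqrt L,\ \frac1\delta\Big\},$$
*and $\tau=\delta/(2L)$ attains this order. Moreover, one instance gives the lower bound at every temperature.*

For example, let $\Delta=\epsilon^a$ with $0<a<1/2$ fixed. The best last-iterate floor is then of order $(\epsilon/\Delta)\sqrt{\log(1/\epsilon)}$. The limiting temperature chosen by Tan (2026), of order $\Delta/\log(1/\epsilon)$, has the optimal order, and removing the regularization is worse by a polynomial factor.

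**Corollary 5.2 (No Action Gap).** *If $\Delta=0$, then for all $\tau\in[0,1]$,*
$$\mathcal F_{\rm avg}(\tau)\asymp\sqrt\epsilon+\tau,\qquad \mathcal F_{\rm last}(\tau)\asymp\min\{1,\epsilon^{3/4}\tau^{-1/2}\}+\tau.$$
*In particular, $\mathcal F_{\rm last}(\tau)\ge c$ for $\tau\le\epsilon^{3/2}$, and the optimal order $\sqrt\epsilon$ is attained exactly when $\tau\asymp\sqrt\epsilon$.*

Thus the average-iterate guarantee of Agarwal et al. (2021) has no last-iterate counterpart at small step sizes, and entropy regularization restores one.

**Remark 5.1 (Scope).** Our results concern floors, not rates in $T$. The burst lower bound applies to the update (1), not to all algorithms. It uses a large offset $t_0$, a generic initialization, a continuum of auxiliary states, and a small $\kappa$. The floors stated by Tan (2026) do not depend on $t_0$. We have not optimized the universal constants, and $n_0$ is very large.

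## A Technical Details

We repeatedly use the performance difference identity
$$G(\pi)=\mathbb E^\pi\sum_{j\ge0}\gamma^j\big(V^*(s_j)-Q^*(s_j,a_j)\big).\tag{5}$$
We also use the following consequence of (1). If $\|\theta_t\|\le R$ for all $t$, then $\|\tau\omega_t\|\le\max\{R,\|\omega_0\|\}$ by induction. Hence the actor direction $\theta_{t+1}-\tau\omega_t$ is uniformly bounded.

### A.1 Proofs for Section 2

**Proof of Lemma 2.1 (Single-Loop Tracking).** We follow Lemma 9.4 of Tan (2026), but keep the initial error separate. Put $Z_t=\mathbb E\|e_t\|^2$, and let $K'$ denote constants independent of $t$ and $t_0$.

(i) *One Step.* Non-expansiveness of the projection and Assumption 1 give
$$Z_{t+1}\le(1-2\kappa\alpha_{t+1})\,\mathbb E\|e_t+\theta^*(\omega_t)-\theta^*(\omega_{t+1})\|^2+K'\alpha_{t+1}^2.$$
By (F2), the target moves by at most $K'\eta_t$. Since $\eta_t^2/\alpha_{t+1}$ is proportional to $\alpha_{t+1}^2$, Young's inequality gives, for large $t_0$,
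$$Z_{t+1}\le(1-\kappa\alpha_{t+1})Z_t+K'\alpha_{t+1}^2.$$

(ii) *Summation.* For large $t_0$ we have $\alpha_{t+2}\ge\alpha_{t+1}(1-\kappa\alpha_{t+1}/2)$. Induction then yields
$$Z_t\le4R^2\prod_{j=1}^t(1-\kappa\alpha_j)+\frac{2K'}\kappa\alpha_{t+1}\ \longrightarrow\ 0.$$
By telescoping, $\sum_t\alpha_{t+1}\prod_{j\le t}(1-\kappa\alpha_j/2)\le2/\kappa$. Therefore
$$\sum_t\eta_t\sqrt{Z_t}\le\frac{4R}{\kappa}\sup_t\frac{\eta_t}{\alpha_{t+1}}+K'\sum_t(t+t_0)^{-4/3}=O(t_0^{-1/3}).$$
Finally, $\sum_t\eta_t^2=O(1/t_0)$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1 (Static Losses).** Take two absorbing states $s_1,s_2$, with $\mu(s_2)=\epsilon/(2\delta^2)\le1/2$ and $\nu=\mu\times\mathrm{Unif}$. With $\delta'=\max\{\delta,\tau\}$, the rewards are $a\delta'$ and $a\delta$, respectively. The features are $(1,a,0)$ and $(0,0,1)$.

The critic is exact at $s_1$ and the policy is uniform at $s_2$. The mean-square error is thus $\mu(s_2)\delta^2/4\le\epsilon$. Assumptions 1, 3, and 4 are immediate. By (5),
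$$G_t\ge\frac{\epsilon}{2\delta}+\delta'\pi_t(0|s_1).$$
The second coordinate of $\theta^*$ always equals $\delta'$. For $\tau>0$, the logit at $s_1$ therefore converges to $\delta'/\tau$ in $L^1$. Considering $\tau\le\delta$ and $\tau>\delta$ separately gives $\delta'/(1+e^{\delta'/\tau})\ge\mathrm{Bias}(\tau)/8$.

The same calculations apply on-policy. If $\omega_0=0$ and $e_t\equiv0$, the logit increases from $0$ to its regularized optimum $\delta'/\tau$. This gives Assumption 1, and also $\pi^*_\tau/\pi_t\le2$. Since $d^\pi=\mu$ for every $\pi$, Assumption 5 follows. ∎

**Proof of Lemma 3.2 (Validity of the Instance).**

(i) *Gap and Coverage.* We have $V^*(\bot)=V^*(c_j)=2$. The gaps are $\delta$ at $s_0$ and $s_1$, $99\delta$ at $s_0'$, $p\in[\delta,1]$ at the contexts, and at least $1/2$ elsewhere. Formula (2) follows from (5).

The optimal policy visits only $s_0$, $s_1$, and $\bot$, with $d^*$-masses $m/2$, $(1-m)/2$, and $1/2$. The corresponding values of $\nu(s,a)$ are $m$, $1/8$, and at least $1/4$. Thus $C=4$ suffices.

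(ii) *Training Weights.* Since $\gamma=1/2$, the measure $2\rho_\omega$ gives weight $2^{-j}$ to step $j$. It gives weight $m$ to each action at $s_0$ and at $s_0'$, and weight $m/n$ to each context. Each of the families $\mathsf P,\mathsf P',\mathsf R,\mathsf D$ has weight $\epsilon'$, and $\mathsf S$ has weight $\epsilon'/2$. These weights are uniform in $\psi$ and $\sigma$. All auxiliary states together have weight $6\epsilon'$.

(iii) *Approximation Error.* Consider the parameter with
$$\theta_z=\theta_x=0,\quad \theta_o=1,\quad \theta_v=-p,\quad \theta_w=\delta,\quad \theta_g=Q^{\pi_\omega}_\tau(s_0,1)-Q^{\pi_\omega}_\tau(s_0,0),$$
and with the indicator coefficient of each main state $s$ equal to $Q^{\pi_\omega}_\tau(s,0)$. The only nonzero residuals on main states have size $100\delta$ at $(s_0',1)$ and $\ell_j\le2\delta$ at $(c_j,1)$. On auxiliary states the residual is at most $2(1+\log2)+1/2<4$. The mean-square error is therefore at most
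$$\tfrac12\big(96\epsilon'+10004\,m\delta^2\big)\le\epsilon.$$

(iv) *Feature Moment.* The features are bounded, and
$$2\,\mathbb E_{\rho_\omega}(\theta^\top\phi)^2\ge\mathbb E_\nu(\theta^\top\phi)^2+\frac mn\sum_j\mathbb E_{a\sim\pi_\omega(\cdot|c_j)}(\theta^\top\phi(c_j,a))^2.$$
If the first term vanishes, all coordinates other than the context indicators are zero. If the second term also vanishes, those coordinates are zero too, whatever the values $\pi(1|c_j)\in[0,1]$. Compactness of the unit sphere and of $[0,1]^n$ gives a uniform $\kappa>0$. ∎

**Proof of Lemma 3.3 (Ideal Critic of $\mathcal M_n$).** We minimize the squared loss under $2\rho_\omega$, using the weights above. Write $V,Q$ for the regularized values of $\pi_\omega$. The loss separates into the blocks $z$, $x$, $(v,o)$, $g$, and $w$, with the indicator features attached to their states.

The policy at $\dagger$ is uniform. Hence $Q=c_0+\hat a/2$ at $\mathsf D_\psi$ and at $\mathsf S_\sigma$, where $c_0=1+\tau\log2\in[1,2]$.

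(i) *Clock.* Write $\omega_z=|\omega_z|e^{i\varphi}$. At $\mathsf D_\psi$, the mean of $\hat a$ is $\vartheta(\psi)=\tanh(|\omega_z|\cos(\psi-\varphi))$. By symmetry, $\mathbb E[e^{i\psi}\vartheta(\psi)]=\mathcal Ie^{i\varphi}$, where $\mathcal I=\mathcal I(|\omega_z|)$.

At $\mathsf P_\psi$ and $\mathsf P'_\psi$, the action-averaged $Q$-value is $\vartheta(\psi)/4$ plus a term taking equal values at antipodal points. That term includes the entropy and is orthogonal to $e^{i\psi}$. The normal equation for $z$ is therefore
$$\tfrac12(1+\Omega^2)\,\theta^*_z=(c_0+i\Omega/4)\,\mathcal Ie^{i\varphi}.$$
This proves (a), with $k=2c_0/(1+\Omega^2)$ and $\varpi=\Omega/(4c_0)$.

(ii) *Relay.* At $\mathsf S_\sigma$, the mean of $\hat a$ is $\sigma\tanh(\lambda\omega_x)$. The normal equation for $x$ is
$$\tfrac12(1+\lambda^2)\,\theta^*_x=\tfrac14\mathcal I\sin\varphi+\tfrac12\lambda c_0\tanh(\lambda\omega_x).$$
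This proves (b), with $\zeta=[2k(1+\lambda^2)(1+i\varpi)]^{-1}$.

(iii) *Offsets.* Suppose a main state has action weights $q_0,q_1$, and its fitted action difference has error $y$. Minimizing over its indicator coefficient leaves the loss $y^2q_0q_1/(q_0+q_1)$. At $\bot$ this is at least $(\theta_o-1)^2/8$. The total minimal loss is at most $2\epsilon\le2\delta^2$, so $|\theta^*_o-1|\le4\delta$. The fit at $s_1$ is exact. This proves (c).

(iv) *Contexts.* The entropies at $\mathsf S_+$ and $\mathsf S_-$ are equal. The action-averaged $Q$-values at $\mathsf R_+$ and $\mathsf R_-$ thus differ by $\frac12+\frac12\tanh(\lambda\omega_x)=\Gamma$. Up to a constant, the part of the loss involving $\theta_v$ is
$$\frac{\epsilon'}{4p^2}(\theta_v-p\Gamma)^2+\frac mn\sum_j\varsigma'(\omega_v-\ell_j\omega_o)\,(\theta_v-\ell_j\theta_o+p)^2.$$
We have $4p^2m/(n\epsilon')=1/250$. So $\theta^*_v$ is a weighted average of $p\Gamma$, with weight $1$, and the numbers $\ell_j\theta^*_o-p\in[-p,0]$, with total weight $\chi$. This proves (d).

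(v) *Root.* The root and decoy have equal weights, so $\theta^*_g$ is the mean of their action differences:
$$\theta^*_g=49\delta+\frac1{2n}\sum_j\big(V(c_j)-V(\bot)\big).$$
Both $c_j$ and $\bot$ lead to $\bot$. Hence $-p\,\pi_\omega(1|c_j)-\tau\le V(c_j)-V(\bot)\le1+\tau$, which proves (e). ∎

**Proof of Theorem 3.1 (Recurrent Bursts).** Work on the event $\{\mathcal N\le N_0\}$. We decrease $N_0\le1$ as needed, and use throughout that $n$ is large and $\delta$ is small.

(i) *Averaging Form.* The sequence $\beta_t$ is nondecreasing and tends to $1/\tau\ge n/\delta$. For $y_t=\omega_t/\beta_t$, update (1) becomes
$$y_{t+1}=(1-h_t)y_t+h_t\theta^*(\omega_t)+h_te_t.$$
Denote the coordinates of $y_t$ by $z_t,x_t,v_t,o_t,g_t$. Put $u_t=\sum_{j<t}h_j$ and $\Pi_{s,t}=\prod_{j=s}^{t-1}(1-h_j)$.

Since $\mathcal N<\infty$, we have $h_t\to0$. Also $\Pi_{0,t}=\beta_0\prod_{j<t}(1-\tau\eta_j)/\beta_t\to0$, so $u_t\to\infty$. Uniformly in $t\ge s$, as $s\to\infty$,
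$$y_t=\Pi_{s,t}\,y_s+\sum_{j=s}^{t-1}h_j\Pi_{j+1,t}\,\theta^*(\omega_j)+o(1).\tag{6}$$
The coefficients in (6) sum to one, and $1-(u_t-u_s)\le\Pi_{s,t}\le e^{-(u_t-u_s)}$.

In particular, the lower and upper limits of each coordinate lie between those of its target. We call this the *averaging principle*. It applies to any scalar recursion of this form with a bounded target and summable errors.

(ii) *Clock Radius.* The function $\mathcal I$ is increasing, $\mathcal I(y)/y$ is strictly decreasing, and $\frac12\tanh y\le\mathcal I(y)\le1$ for $y\ge0$. Since $k\ge1$ and $\beta_t\ge8$, we have $k\mathcal I(\beta_tr)\ge\min\{r,1/4\}$ for all $r\ge0$.

Put $r_t=|z_t|$. Projecting $z_{t+1}$ onto the direction of $z_t$ gives
$$r_{t+1}\ge\min\{r_t,1/4\}-h_t\|e_t\|.$$
For small $N_0$, it follows that $r_t\ge\frac12\min\{r_0,1/4\}$ for all $t$. The sequence $r_t$ is also bounded above, because $|\theta^*_z|\le8$.

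We can therefore write $z_{t+1}=z_t(1+\Xi_t)$, where
$$\Xi_t=h_t\Big[-1+(1+i\varpi)\frac{k\mathcal I(\beta_tr_t)}{r_t}+\frac{e_{t,z}}{z_t}\Big].$$
For small $N_0$ we have $|\Xi_t|\le1/2$ and $\sum_t|\Xi_t|^2\le K_0\mathcal N$. Here and below, $K_0$ depends only on $z_0$. Consequently,
$$r_{t+1}=(1-h_t)r_t+h_tk\mathcal I(\beta_tr_t)+\text{summable errors}.$$

Let $\underline r>0$ and $\overline r$ be the lower and upper limits of $r_t$. The averaging principle gives $\underline r\ge k\mathcal I(\underline r/\tau)$ and $\overline r\le k\mathcal I(\overline r/\tau)$. The ratio $k\mathcal I(r/\tau)/r$ is strictly decreasing in $r$, also when $\tau=0$. Hence $r_t\to r_*$, the unique positive solution of $r=k\mathcal I(r/\tau)$. This limit is deterministic and lies in $[1/4,4]$.

(iii) *Clock Phase.* Define $\log z_t$ by successively adding the principal values of $\log(1+\Xi_t)$. Since $(1-i\varpi)(1+i\varpi)$ is real,
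$$\mathrm{Im}\big[(1-i\varpi)\Xi_t\big]=\varpi h_t+h_t\,\mathrm{Im}\big[(1-i\varpi)e_{t,z}/z_t\big].$$
Summing, and using $|\log(1+\Xi_t)-\Xi_t|\le|\Xi_t|^2$, gives for all $t$
$$\big|\arg z_t-\varpi\log r_t-\varpi u_t-(\arg z_0-\varpi\log r_0)\big|\le K_0\mathcal N.$$

By Lemma 3.3(b) and the averaging principle, $\limsup_t|x_t-\mathrm{Im}(\zeta z_t)|\le2\lambda$. Take $N_0$ so that $2K_0N_0\le\lambda/2$. There are then deterministic constants $A=|\zeta|r_*\in[1/128,2]$ and $\varphi_0$ such that
$$|x_t-A\sin(\varpi u_t+\varphi_0)|\le3\lambda\qquad\text{for all large }t.\tag{7}$$

(iv) *Switching.* Let $U$ be a large zero at which $u\mapsto\sin(\varpi u+\varphi_0)$ is increasing, and put $b=n^{-1/2}$. Then $pb=\delta$ and $\lambda=b\sqrt\delta$.

If $b\le|u_t-U|\le1/\varpi$, then (7) shows that $x_t$ has the sign of $u_t-U$, and
$$|x_t|\ge b\big(\delta^{1/4}/2048-3\delta^{1/2}\big)\ge b\,\delta^{1/3}.$$
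For large $t$ we have $\beta_t\ge n/(2\delta)$, so $2\lambda\beta_t|x_t|\ge\delta^{-1/6}$. Therefore
$$\Gamma_t\le\delta^2\ \text{ if } u_t\in[U-1/\varpi,\,U-b],\qquad \Gamma_t\ge0.9\ \text{ if } u_t\in[U+b,\,U+1/\varpi].\tag{8}$$

(v) *Few Undecided Contexts.* By Lemma 3.3(c)–(e) and the averaging principle, $o_t\in[0.9,1.1]$ and $|v_t|,|g_t|\le3$ for large $t$. The context logits $\beta_t(v_t-\ell_jo_t)$ then form an arithmetic progression with spacing at least $0.45$. The function $\varsigma'$ is unimodal, with maximum $1/4$ and integral $1$. Hence
$$\chi_t\le\frac1{250}\Big(\frac14+\frac1{0.45}\Big)\le\frac1{100}.\tag{9}$$

If in addition $v_t\le\delta/2$, all context logits are at most $-n/5$. Both $\chi_t$ and $\max_j\pi_t(1|c_j)$ are then at most $ne^{-n/5}$. Since $pne^{-n/5}\le\delta$, Lemma 3.3(d) and (e) give
$$v_t\le\delta/2\quad\Longrightarrow\quad\theta^*_v(\omega_t)\ge-\delta\ \text{ and }\ \theta^*_g(\omega_t)\ge47\delta.\tag{10}$$

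(vi) *Quiet Stage.* The first interval in (8) has length at least $3\delta^{-1/4}$, and $\theta^*_v\le\delta^2$ on it. By (6), after its first third,
$$v_t\le3e^{-\delta^{-1/4}}+\delta^2+o(1)\le\delta/2.$$
Thus (10) applies on the rest of the interval. Let $s$ be the first index with $u_s\ge U-b$. Applying (6) once more gives
$$v_s\ge-2\delta,\qquad g_s\ge46\delta.$$

(vii) *Burst.* Let $T$ be the first index with $u_T\ge U+20b$. For large $U$ we have $u_T-u_s\le22b$, so $\Pi_{j,T}\ge3/4$ for $s\le j\le T$. Since $\theta^*_g\ge-p$ always,
$$g_T\ge\tfrac34\cdot46\delta-22bp-o(1)>0.$$

By (9) and Lemma 3.3(d), $\theta^*_v\ge-p/100$ throughout. By (8), $\theta^*_v\ge0.8p$ once $u_t\ge U+b$, and those steps have total length at least $18b$. Hence
$$v_T\ge-2\delta-\frac{22bp}{100}+\frac34\cdot18b\cdot0.8p-o(1)\ge8\delta>\max_j\ell_jo_T.$$

At time $T$, the root and all contexts therefore choose action $1$ with probability at least $1/2$. By (2), $G_T\ge mp/8$. The zeros $U$ and the sequence $u_t$ are deterministic, so these times are deterministic.

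(viii) *Consequences.* For the single-loop algorithm, $h_t\le\eta_t$. Lemma 2.1 and Markov's inequality give $\mathbb P(\mathcal N\le N_0)\to1$ as $t_0\to\infty$, and Fatou's lemma gives the bound on Last. For exact Q-NPG with constant step $\eta$, we have $h_t=\eta/(8+(t+1)\eta)$, so $\mathcal N\le\eta/8$. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.1 (Translation by Doubling the Temperature).** Entropy is nonnegative, so $F_t\le G_t$, with equality when $\tau=0$. Let $\tau>0$. Since $J_\tau(\pi)$ is affine in $\tau$, we have $G_t-2F_t=J_{2\tau}(\pi_t)-J^*$. By (5) and the Gibbs variational formula,
$$J_{2\tau}(\pi_t)-J^*\le\frac{2\tau}{1-\gamma}\sup_s\log\sum_ae^{-(V^*(s)-Q^*(s,a))/(2\tau)}\le K\tau e^{-\Delta/(2\tau)}.$$
If $\delta=\Delta$, this is at most $KM$. Otherwise $\delta=\epsilon/\delta$, and considering $\tau\le\delta$ and $\tau>\delta$ separately shows that $\tau\le e^{1/2}M$. ∎

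**Proof of Lemma 4.2 (Drift Inequalities).** Write $Q_t,V_t$ for the regularized values of $\pi_t$, and put
$$\xi_t=\theta_{t+1}^\top\phi-Q_t,\qquad f_t=(\theta_{t+1}-\tau\omega_t)^\top\phi,\qquad q_t(s)=1-\pi_t(a^*(s)|s).$$
There is a deterministic bound $|f_t|\le B_f$. By least-squares orthogonality,
$$\mathcal E_t:=\mathbb E_{\rho_{\omega_t}}\xi_t^2\le\epsilon+B_\phi^2\|e_t\|^2,$$
so $\mathbb E\mathcal E_t\le\epsilon+o(1)$. Inner products below are over actions.

(i) *Changes of Measure.* We claim that $\bar d\times\bar\pi$, $\bar d\times\pi_t$, and $d^{\pi_t}\times\pi_t$ are each at most $K\rho_{\omega_t}$.

Under Assumption 5, this follows from $\bar d\le Cd^{\pi_t}$ and the assumption itself. Under Assumption 4, the first two bounds follow from $\rho_{\omega_t}\ge(1-\gamma)\nu$. For the third, $\mu\le d^*/(1-\gamma)$ implies $\mu\times\pi_t\le K\nu$, and the occupancy measure is linear and monotone in its starting distribution.

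(ii) *Self-Bounding.* We claim that
$$\delta\,\mathbb E_{\bar d}\|\bar\pi-\pi_t\|_1\le K(G_t+M).\tag{11}$$
If $\delta=\sqrt\epsilon$, the left side is at most $2\epsilon/\delta$. Suppose then that $\delta=\Delta$.

Under Assumption 4, let $\mathsf t$ be the first time at which a trajectory of $\pi_t$ departs from $a^*$. By (5), $G_t\ge\Delta\,\mathbb E\gamma^{\mathsf t}$. Now follow $\pi^*$, and mark each time $j$ independently with probability $q_t(s_j)$. The first mark has the law of $\mathsf t$, so
$$\mathbb E_{d^*}q_t=(1-\gamma)\,\mathbb E\sum_j\gamma^j\mathbf 1\{j\text{ is marked}\}\le\mathbb E\gamma^{\mathsf t}.$$
Since $\|\pi^*-\pi_t\|_1=2q_t$, this proves (11).

Under Assumption 5, identity (5) gives $\Delta\,\mathbb E_{d^{\pi_t}}q_t\le G_t$. The policy $\pi^*_\tau$ is the softmax of $Q^{\pi^*_\tau}_\tau/\tau$, and $0\le Q^{\pi^*_\tau}_\tau-Q^*\le\tau\log|\mathcal A|/(1-\gamma)$. Thus $1-\pi^*_\tau(a^*(s)|s)\le Ke^{-\Delta/\tau}$. Since $\Delta e^{-\Delta/\tau}\le2M$, we obtain
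$$\delta\,\mathbb E_{d^{\pi_t}}\|\pi^*_\tau-\pi_t\|_1\le K(G_t+M).\tag{12}$$
This also holds trivially when $\delta=\sqrt\epsilon$, and it implies (11).

Moreover, $\log y\le y-1$ gives $D_t(s)\le\max_a(\pi^*_\tau/\pi_t)\,\|\pi^*_\tau-\pi_t\|_1$. Assumption 5 and (12) now give $\delta D_t\le K(G_t+M)$.

(iii) *Mirror Descent.* Define
$$A_t(s)=\langle Q_t-\tau\log\bar\pi,\bar\pi\rangle-V_t(s),\qquad X_t(s)=|\langle\xi_t,\bar\pi-\pi_t\rangle|.$$
The function $Q_t-\tau\log\pi_t$ differs from $f_t-\xi_t$ by a function of the state. Hence $A_t(s)=-\tau D_t(s)+\langle f_t-\xi_t,\bar\pi-\pi_t\rangle$.

Since $\pi_{t+1}\propto\pi_te^{\eta_tf_t}$,
$$\eta_t\langle f_t,\bar\pi-\pi_t\rangle=D_t(s)-D_{t+1}(s)+D_{KL}(\pi_t\|\pi_{t+1}).$$
The last term is at most $\eta_t^2B_f^2/2$ by Hoeffding's lemma. Therefore
$$A_t(s)\le\frac{(1-\tau\eta_t)D_t(s)-D_{t+1}(s)}{\eta_t}+X_t(s)+\frac{\eta_tB_f^2}{2}.\tag{13}$$

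For both comparators, $J_\tau(\bar\pi)\ge J^*$. The regularized performance difference identity and Lemma 4.1 give
$$\mathbb E_{\bar d}A_t=(1-\gamma)\big(J_\tau(\bar\pi)-J_\tau(\pi_t)\big)\ge\tfrac{1-\gamma}{2}G_t-KM.$$
By Cauchy–Schwarz, step (i), (11), and Young's inequality,
$$\mathbb E_{\bar d}X_t\le\big(\mathbb E_{\bar d}\|\bar\pi-\pi_t\|_1\big)^{1/2}\big(\mathbb E_{\bar d}\langle\xi_t^2,\bar\pi+\pi_t\rangle\big)^{1/2}\le\tfrac{1-\gamma}{4}(G_t+M)+\frac{K\mathcal E_t}{\delta}.\tag{14}$$
Substituting these bounds into (13) and taking expectations proves (3).

(iv) *Slow Deterioration.* By the policy gradient formula,
$$\big\langle\nabla J_\tau(\omega_t),\,\theta_{t+1}-\tau\omega_t\big\rangle=\frac{\mathbb E_{d^{\pi_t}}\mathrm{Cov}_{\pi_t}(f_t-\xi_t,\,f_t)}{1-\gamma}\ge-\frac{\mathbb E_{d^{\pi_t}}\mathrm{Var}_{\pi_t}(\xi_t)}{4(1-\gamma)}\ge-K\mathcal E_t.$$
By (F1), $F_{t+1}\le F_t+K\eta_t\mathcal E_t+O(\eta_t^2)$. This proves (4). ∎

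**Proof of Lemma 4.3 (Peak Bound).** Dropping $\mathbb EG_t$ from the assumed inequality gives $\limsup_t\mathbb ED_t\le KM/\varrho$.

Fix $\ell>0$. For large $T$, let $S$ be the largest index with $\sum_{t=S}^{T-1}\eta_t\ge\ell$. Then $S\to\infty$, and this sum equals $\ell+o(1)$. Summing the drift inequality over the window shows that some $t\in[S,T)$ satisfies
$$\mathbb EG_t\le KM\Big(1+\frac1{\varrho\ell}\Big)+o(1).$$
Lemma 4.1 and (4) give
$$\mathbb EG_T\le2\,\mathbb EF_T+KM\le2\,\mathbb EG_t+K\epsilon\ell+KM+o(1).$$
Choose $\ell=\sqrt{M/(\varrho\epsilon)}$. ∎

**Proof of Theorem 4.1 (Floors under Static Coverage).**

(i) *Average Iterate.* Summing (3) gives $\mathrm{Avg}\le KM$. For the uniform average under the stated schedule, divide (3) by $\eta_t$ before summing, and use $1/\eta_t-1/\eta_{t-1}\le\tau$.

(ii) *Last Iterate for $\tau\ge\delta^3$.* Apply Lemma 4.3 with $\varrho=\tau$. We have
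$$\sqrt{M\epsilon/\tau}\le\frac{\epsilon}{\sqrt{\delta\tau}}+\sqrt\epsilon\,e^{-\delta/(4\tau)}\le\frac{\epsilon}{\sqrt{\delta\tau}}+\frac\epsilon\delta+\delta e^{-\delta/(2\tau)}.$$
The term $\epsilon/\delta$ is at most $\epsilon/\sqrt{\delta\tau}$ when $\tau\le\delta$, and at most $K\,\mathrm{Bias}(2\tau)$ otherwise. This proves the claim for $\tau\ge\delta^3$.

It remains to treat $0\le\tau<\delta^3$, where $\mathrm{Peak}(\tau)=\epsilon/\delta^2$. If $\delta=\sqrt\epsilon$, the claim is trivial. So assume $\delta=\Delta$.

(iii) *Averaged Critics.* Put
$$\mathsf w_t=\eta_t\prod_{t<j<T}(1-\tau\eta_j),\qquad W_T=\sum_{t<T}\mathsf w_t,\qquad \Pi_T=\prod_{j<T}(1-\tau\eta_j).$$
Let a tilde denote the average over $t<T$ with weights $\mathsf w_t/W_T$. Then $W_T\to1/\tau$, $\tau W_T\le1$, and $\Pi_T/W_T\to0$. Averages of null sequences tend to zero. Unrolling (1) gives
$$\omega_T^\top\phi=\Pi_T\,\omega_0^\top\phi+W_T(\tilde Q+\tilde\xi).\tag{15}$$

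With these weights, the divergence terms in (3) and (13) telescope. The first inequality gives $\mathbb E\tilde G\le KM+o(1)$. The second gives
$$\tilde Q(s,a^*(s))-\tilde V(s)\le Y(s):=\tilde X(s)+\frac{\Pi_TD_0(s)}{W_T}+\frac{\tilde\eta B_f^2}{2}.$$
Here $Y\ge0$, and (14) shows that $\mathbb E\,\mathbb E_{d^*}Y\le KM+o(1)$.

Define $\Lambda(s)=\mathbb E^{\pi^*}_s\sum_j\gamma^jY(s_j)$, and let $\mathcal P^*$ be the transition kernel of $\pi^*$. Since $\tilde Q=r+\gamma\mathcal P\tilde V$, we have
$$V^*-\tilde V\le Y+\gamma\mathcal P^*(V^*-\tilde V).$$
Iterating gives $V^*-\tilde V\le\Lambda$. Therefore
$$\tilde Q(s,a^*(s))\ge Q^*(s,a^*(s))-\Lambda(s),\qquad \tilde Q(s,a)\le Q^*(s,a)+K\tau,\tag{16}$$
where the second inequality follows from the boundedness of entropy.

(iv) *Exceptional States.* Let $\mathsf t$ be the first time at which a trajectory of $\pi^*$ from $\mu$ enters $\{\Lambda>\delta/8\}$. By the strong Markov property and $Y\ge0$,
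$$d^*(\Lambda>\delta/8)\le\mathbb E\gamma^{\mathsf t}\le\frac8\delta\,\mathbb E_\mu\Lambda=\frac{8\,\mathbb E_{d^*}Y}{(1-\gamma)\delta}.$$
Assumption 4, Jensen's inequality, and Markov's inequality give
$$d^*\big(\max_a|\tilde\xi(s,a)|>\delta/16\big)\le K\tilde{\mathcal E}/\delta^2.$$
The union of these two sets thus has expected $d^*$-mass at most $KM/\delta+o(1)$.

(v) *Synthesis.* Outside these sets, (15) and (16) give, for every $a\ne a^*(s)$,
$$\log\frac{\pi_T(a^*(s)|s)}{\pi_T(a|s)}\ge W_T\Big(\frac{3\delta}{4}-o(1)\Big)-K.$$
Hence $q_T(s)\le Ke^{-3\delta/(4\tau)}+o(1)$ there. The performance difference identity under $d^*$ gives $G_T\le(1-\gamma)^{-2}\mathbb E_{d^*}q_T$. Therefore
$$\mathrm{Last}\le K\big(M/\delta+e^{-3\delta/(4\tau)}\big).$$
Since $\tau<\delta^3$, we have $\tau/\delta\le\delta$ and $e^{-\delta/(4\tau)}\le e^{-1/(4\delta^2)}\le K\delta$. The right side is thus at most $K(\epsilon/\delta^2+\mathrm{Bias}(2\tau))$. ∎

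**Proof of Theorem 4.2 (Floors under Trajectory-Wise Concentrability).** The average-iterate bounds follow from (3) as above. For the last iterate, Lemma 4.2 gives $G_t\ge\delta D_t/K-M$. Apply this to half of the $\mathbb EG_t$ term in (3). Lemma 4.3 then applies with $\varrho=\delta/K$. Since $\epsilon/\delta\le M$, it gives $\mathrm{Last}\le KM$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.1 (Worst-Case Floors).** The upper bounds are Theorem 4.1. Lemmas 2.1 and 3.1 give the lower bound $c(\epsilon/\delta+\mathrm{Bias}(\tau))$ for both floors.

Put $n'=\min\{\delta/\tau,\delta^{-2}\}$, so that $\mathrm{Peak}(\tau)=\epsilon\sqrt{n'}/\delta$. If $n'<n_0$, the preceding lower bound already suffices. Otherwise, apply Theorem 3.1 with $n=\lfloor n'\rfloor$ to obtain $\mathcal F_{\rm last}(\tau)\ge c\,\mathrm{Peak}(\tau)$. The larger of the two lower bounds is at least half their sum. ∎

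**Proof of Corollary 5.1 (Optimal Tuning).** At $\tau=\delta/(2L)$ we have
$$\mathrm{Bias}(2\tau)\le2\delta e^{-L}\le\frac\epsilon\delta,\qquad \mathrm{Peak}(\tau)=\frac\epsilon\delta\min\Big\{\sqrt{2L},\frac1\delta\Big\}.$$
This gives the upper bound.

For the lower bound, let $n=\lfloor\min\{L/2,\delta^{-2}\}\rfloor$. If $n<n_0$, the claimed order is $\epsilon/\delta$. The two-state instance of Lemma 3.1, with $\delta'=\delta$, has this loss for every log-linear policy.

If $n\ge n_0$, use $\mathcal M_n$. Theorem 3.1 covers $\tau\le\delta/n$. For $\tau>\delta/n$, Lemma 3.3(c) shows that the logit at $s_1$ converges in $L^1$ to $\delta/\tau<n$. By (2),
$$\mathrm{Last}\ge\frac{\delta e^{-n}}{4}\ge\frac{\delta e^{-L/2}}{4}=\frac{\epsilon\,e^{L/2}}{4e\delta}\ge\frac{\epsilon\sqrt L}{4e\delta}.\qquad∎$$

**Proof of Corollary 5.2 (No Action Gap).** Here $\delta=\sqrt\epsilon$, so $\mathrm{Peak}(\tau)=\min\{1,\epsilon^{3/4}\tau^{-1/2}\}$. If $\tau\le\sqrt\epsilon$, both bias terms in Theorem 5.1 are at most $3\sqrt\epsilon\le3\,\mathrm{Peak}(\tau)$. If $\tau>\sqrt\epsilon$, both have order $\tau$. Substituting into Theorem 5.1 proves the claim. ∎
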